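# The Minimax Regret of Tracking Pareto Sets in the Plane

Claude

*Autonomous unpublished manuscript*

Suppose that several convex objectives change arbitrarily from round to round, but some unknown decision stays Pareto optimal throughout, possibly under a different trade-off each time. How much dynamic regret, in the sense of [1], must a learner incur? For deterministic learners in the plane, we show that the answer is $T^{1/3+o(1)}$ for any number $m\ge2$ of objectives. If the unknown decision may travel a total distance $P$, the answer is

$$T^{o(1)}\big(T^{1/3}+T^{3/5}P^{2/5}\big).$$

Section A discusses earlier work. Section B defines the problem, and Section C presents the algorithm. Section D states the regret bounds and shows that in higher dimensions the exponent depends on $m$ even when $m\ge2$. Sections E, F and G contain the proofs.

## A Related Work

We draw on three areas: online learning, multi-objective online learning, and incidence geometry.

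### A.1 Online Learning

For a single objective, dynamic regret is usually controlled by the variation of the losses [3] or by the path length of a comparator [15, 14]. The latter analyses use convexity of the loss, whereas the Pareto suboptimality gap (PSG) of convex objectives need not be convex. Our algorithm instead combines halving [8], switching comparators [6], and the classical idea of querying a centerpoint [10].

### A.2 Multi-Objective Online Learning

Pareto regret has been studied for bandits [12, 13, 5], and trade-off regret for time-varying optimization [11]. The closest work is [1]. It defines the dynamic regret used here and bounds it by $O(V_T^{1/3}T^{2/3})$ for the deterministic algorithm DR-OMMD, where $V_T$ bounds the temporal variability of every objective.

Our results differ in three ways. First, we restrict only one path through the Pareto sets, so $V_T$ may be linear. We know of no earlier minimax bound under this assumption. Second, the tightness argument of [1] uses identical objectives, while our lower bound comes from conflict between them. Third, we work in fixed dimension and let the learner observe the whole loss function.

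### A.3 Incidence Geometry

Consider points in the unit square, each with a line through it that stays at distance at least $r$ from the other points. In their work on Heilbronn's triangle problem, Cohen, Pohoata and Zakharov [4] proved that there are at most $r^{-3/2-o(1)}$ such points. Pohoata [9], building on [7], matched this exponent using traces in totally real number fields.

Neither theorem applies directly. Our upper bound concerns rays rather than lines. To prove it, we adapt the rescaled cells, direction stability and high-low method of [4], and replace their analysis of Lipschitz functions by a random walk. Our lower bound needs a suitable line through *every* point that the learner might play. We obtain this Nikodym-type property by combining the trace and norm argument of [9] with Behrend's spheres [2], so that the configuration becomes a Cartesian product.

## B The Pareto Path Length

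Let $\mathcal X=[0,1]^n$ with $n\ge2$, and let $T\ge2$. At round $t$, the learner plays $x_t\in\mathcal X$ and then observes $F_t=(f_t^1,\dots,f_t^m)$. Each $f_t^i$ is convex and $1$-Lipschitz on $\mathbb R^n$. Write $\mathcal X_t^*$ for the Pareto set of $F_t$ in $\mathcal X$. The PSG and the dynamic regret are

$$\Delta_t(x)=\max_{y\in\mathcal X}\min_i\big(f_t^i(x)-f_t^i(y)\big),\qquad R_{\rm MOD}(T)=\sum_{t=1}^T\Delta_t(x_t).$$

This agrees with [1, Proposition 3.1], because every $y$ is weakly dominated by a point of $\mathcal X_t^*$. The function $\Delta_t$ is $1$-Lipschitz, takes values in $[0,\sqrt n]$ on $\mathcal X$, and vanishes on $\mathcal X_t^*$.

**Definition B.1.** *The Pareto path length is*

$$P_T=\inf\Big\{\sum_{t<T}\|u_{t+1}-u_t\|:\ u_t\in\mathcal X_t^*\text{ for all }t\Big\}.$$

*For $0\le P\le T$, let $\mathcal R_{n,m}(T,P)$ be the minimax value of $R_{\rm MOD}(T)$ over deterministic learners and loss sequences with $P_T\le P$.*

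***Remark.*** Consider the example used against min-norm in [1, Appendix H]. It has $V_T=\Theta(T)$, so the variability bound is linear. However, $(0,1/2)$ uniquely minimizes one objective in every round, and hence $P_T=0$.

Below, constants may depend on $n$ and on the chosen exponents, but not on $m$, $T$ or $P$.

## C The Algorithm

With one objective, a suboptimal decision rules out a half-space. With several, it still rules out the neighborhood of a ray.

If $\min\{m,n\}=2$, call a ray *admissible* when it is parallel to the plane of the first two coordinates, and set $\bar q=n-\frac12$. Otherwise, call every ray admissible and set $\bar q=n$. Thus, in the plane with $m\ge2$, all rays are admissible and $\bar q=\frac32$.

**Lemma C.1.** *If $\Delta_t(x)>0$, then some admissible ray $\Gamma$ starting at $x$ satisfies $\Delta_t(u)\ge\Delta_t(x)-\operatorname{dist}(u,\Gamma)$ for all $u\in\mathcal X$.*

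The learner should therefore play a point from which every such ray passes near many remaining candidates.

**Theorem C.2.** *For every $q>\bar q$ there is $\kappa>0$ such that every finitely supported probability measure $\mu$ on $\mathcal X$ has a support point $x$ with*

$$\mu\{u:\operatorname{dist}(u,\Gamma)<r\}\ge\kappa r^q$$

*for all admissible rays $\Gamma$ starting at $x$ and all $0<r\le\sqrt n$.*

We call $x$ a *ray centerpoint* of $\mu$. Let $\mathcal N_\epsilon\subset\mathcal X$ be an $\epsilon$-net of size $O(1+\epsilon^{-n})$. Let $\mathcal V(\epsilon)$ be the set of sequences in $\mathcal N_\epsilon^T$ that change value at most $T\epsilon^q$ times.

**Algorithm 1** Ray-Centerpoint Elimination

1. **Input:** horizon $T$ and exponent $q>\bar q$.
2. **Initialize:** $\epsilon=T^{-1/q}$ and $\mathcal V=\mathcal V(\epsilon)$.
3. **For** $t=1,\dots,T$:
   - Let $\mu_t$ be the law of $z_t$ when $z$ is uniform on $\mathcal V$.
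   - Play a ray centerpoint $x_t$ of $\mu_t$ and observe $F_t$.
   - Delete from $\mathcal V$ every $z$ with $\Delta_t(z_t)>2\epsilon$.
   - If $\mathcal V$ is empty, double $\epsilon$ and reset $\mathcal V=\mathcal V(\epsilon)$.

## D Theoretical Analysis

### D.1 The Regret Bound

Define $\Phi_q(T,P)=T^{1-1/q}+T^{q/(q+1)}P^{1/(q+1)}$.

**Theorem D.1.** *For every $q>\bar q$, Algorithm 1 attains*

$$R_{\rm MOD}(T)=O\big(\Phi_q(T,P_T)\log T\big)$$

*without knowing $P_T$.*

### D.2 The Tightness of the Bound

**Theorem D.2.** *Let $2\le m\le n$ and $1<s<(n+1)(1-1/m)$. Then $\mathcal R_{n,m}(T,P)=\Omega(\Phi_s(T,P))$ for $0\le P\le T$.*

Repeating an objective changes neither the PSG nor the Pareto set, so $\mathcal R_{n,m}$ is nondecreasing in $m$. For $n=2$, we may let both $q$ and $s$ tend to $3/2$.

**Corollary D.3.** *Uniformly in $m\ge2$ and $0\le P\le T$,*

$$\mathcal R_{2,m}(T,P)=T^{o(1)}\big(T^{1/3}+T^{3/5}P^{2/5}\big).$$

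Uniformity in $P$ holds because replacing $P$ by $\max\{P,1/T\}$ changes $\Phi_q$ by at most a factor of two when $q\ge1$.

### D.3 The Number of Objectives and the Role of Randomization

**Proposition D.4.** *Suppose $P_T=0$. If $m=1$, a deterministic learner attains regret $O(\log T)$. For any $m$, a randomized learner attains expected regret $O(\log T)$, provided $F_t$ is chosen without seeing its current draw.*

Thus the polynomial rate requires both multiple objectives and an adversary that can anticipate the decision.

***Remark.*** The rates in [1] are independent of $m$. Ours are not. For $n=3$ and $P=0$, the results above give the following, up to $T^{o(1)}$ factors in the last two rows.

| Objectives | Deterministic minimax regret |
|---|---|
| $m=1$ | $O(\log T)$ |
| $m=2$ | between $T^{1/2}$ and $T^{3/5}$ |
| $m\ge3$ | between $T^{5/8}$ and $T^{2/3}$ |

Three objectives are therefore polynomially harder than two. We do not determine the exact exponents for $n\ge3$.

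## E Omitted Proofs of the Regret Upper Bounds

### E.1 Proof of Lemma C.1

*Proof.* Let $y$ attain the maximum defining $\Delta_t(x)$. It suffices to find an admissible ray $\Gamma$ on which $f_t^i\ge f_t^i(x)$ for all $i$. Lipschitz continuity then gives $f_t^i(u)-f_t^i(y)\ge\Delta_t(x)-\operatorname{dist}(u,\Gamma)$.

Since $f_t^i(y)<f_t^i(x)$ for all $i$, convexity shows that the ray with direction $x-y$ has this property. That ray is admissible unless $m=2<n$. In the remaining case, take subgradients $g_1,g_2$ at $x$. The first coordinate plane contains a nonzero $v$ with $\langle g_1,v\rangle\ge0$ and $\langle g_2,v\rangle\ge0$, and we use the direction $v$. ∎

### E.2 Proof of Theorem D.1

*Proof.* Consider a phase during which $\epsilon$ is constant. Since $T\epsilon^q\ge1$,

$$\log|\mathcal V(\epsilon)|\le(1+T\epsilon^q)\log(T|\mathcal N_\epsilon|)=O(T\epsilon^q\log T).$$

Suppose $\Delta_t(x_t)\ge4\epsilon$. By Lemma C.1 and Theorem C.2 with $r=\Delta_t(x_t)/2$, round $t$ deletes at least a fraction $\kappa(\Delta_t(x_t)/2)^q$ of $\mathcal V$. Excluding the last round of the phase, the deleted fractions sum to at most $\log|\mathcal V(\epsilon)|$. The regret of the phase is therefore at most

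$$4\epsilon T+O(\epsilon^{1-q}\cdot T\epsilon^q\log T)+\sqrt n=O(\epsilon T\log T).$$

By compactness, there is a path $(u_t)$ of length at most $P_T$ with $\Delta_t(u_t)=0$ for all $t$. Place an anchor at $u_1$, and move it to $u_t$ whenever $u_t$ is more than $\epsilon$ away. It moves at most $P_T/\epsilon$ times. Rounding the anchors to $\mathcal N_\epsilon$ gives a sequence $z$ with $\Delta_t(z_t)\le2\epsilon$ for all $t$.

Once $T\epsilon^{q+1}\ge P_T$, this sequence belongs to $\mathcal V(\epsilon)$ and is never deleted. Hence the final $\epsilon$ is at most $\max\{T^{-1/q},2(P_T/T)^{1/(q+1)}\}$. Summing the geometric series over phases proves the theorem. ∎

### E.3 Proof of Proposition D.4

*Proof.* Run the elimination rule with $\epsilon=1/T$ and constant sequences only. Some candidate always survives, so the deleted fractions $p_t$ sum to at most $\log|\mathcal N_\epsilon|=O(\log T)$.

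A learner drawing $x_t\sim\mu_t$ has conditional expected loss at most $2\epsilon+\sqrt n\,p_t$. This proves the randomized bound.

For $m=1$, Rado's theorem [10] provides a point $x_t$ such that every closed half-space containing it has $\mu_t$-mass at least $1/(n+1)$. If $\Delta_t(x_t)>2\epsilon$, the subgradient inequality shows that all candidates in one such half-space are deleted. This happens $O(\log T)$ times. ∎

## F Omitted Proof of Theorem D.2 (The Lower Bound)

We first construct candidates that can be eliminated only one at a time. We then realize each elimination by convex objectives.

**Lemma F.1.** *Let $1\le c<n$ and $s<c(n+1)/(c+1)$. For all small $\epsilon$ there is a finite set $U\subset[\frac13,\frac23]^n$ with $|U|>\epsilon^{-s}$ and the following property. Every $x\in\mathbb R^n$ lies on a flat of codimension $c$ that is at distance at least $\epsilon$ from all but at most one point of $U$.*

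*Proof.* Let $\theta=2\cos(2\pi/p)$ for a large fixed prime $p$. This is an algebraic integer of degree $d=(p-1)/2$ whose conjugates are all real. The trace $\operatorname{Tr}$, the sum over the $d$ real embeddings, is integer-valued on $\mathbb Z[\theta]$, and $\operatorname{Tr}(\xi^2)>0$ for $\xi\ne0$. If a nonzero $\xi\in\mathbb Z[\theta]$ has all conjugates $O(H)$, then $|\xi|=\Omega(H^{1-d})$, because its norm is a nonzero integer.

Let $G(H)=\{\sum_{l=0}^{d-1}z_l\theta^l:z_l\in\mathbb Z,\ 0\le z_l<H\}$. Take a large integer $A$ and put $H=A^{c+1}$. By pigeonholing, choose

- $S\subset G(A^c)$ of size $\Omega(A^{c(d-2)})$ on which $\operatorname{Tr}(\xi^2)$ is constant;
- $Y\subset G(H)$ of size $\Omega(H^{d-1})$ on which the trace is constant.

Then $U_0=S^{n-c}\times Y^c$ has $\Omega(A^{c(n+1)(d-2)})$ points.

Fix $(\xi,\zeta)\in U_0$. Expanding coefficients in base $A$, write $\xi_i=\sum_{j=1}^cA^{j-1}a_{ij}$ with $a_{ij}\in G(A)$. The affine functions

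$$L_j(\xi',\zeta')=\zeta_j'-\zeta_j-\sum_i a_{ij}(\xi_i'-\xi_i),\qquad 1\le j\le c,$$

define a flat of codimension $c$ through $(\xi,\zeta)$. If they all vanish at $(\xi',\zeta')\in U_0$, then

$$0=\sum_jA^{j-1}\operatorname{Tr}L_j=-\sum_i\operatorname{Tr}\big(\xi_i(\xi_i'-\xi_i)\big)=\frac12\sum_i\operatorname{Tr}\big((\xi_i'-\xi_i)^2\big).$$

Thus $\xi'=\xi$, and then $\zeta'=\zeta$. At every other point of $U_0$, some $L_j$ is nonzero with conjugates $O(H)$, so $|L_j|=\Omega(H^{1-d})$.

Divide the first $n-c$ coordinates by $CA^c$ and the others by $CH$, for a large constant $C$. Then add $1/2$ to every coordinate. This gives a product set $U\subset[\frac13,\frac23]^n$. In the new coordinates, each $L_j$ has gradient $O(H)$. The flat of each point is therefore at distance at least $\varrho=c_0H^{-d}$ from the other points, for a constant $c_0>0$.

Choose the largest $A$ with $\varrho\ge(1+\sqrt n)\epsilon$. Then $|U|=\Omega(\epsilon^{-(1-2/d)c(n+1)/(c+1)})$, which exceeds $\epsilon^{-s}$ when $d$ is large and $\epsilon$ is small. For an arbitrary $x$, there are two cases.

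(i) Some coordinate $x_i$ is at distance at least $\epsilon$ from the $i$-th factor of $U$. Take any flat of codimension $c$ through $x$ inside $\{u:u_i=x_i\}$.

(ii) Otherwise, $x$ is within $\sqrt n\,\epsilon$ of a point of $U$. Translate that point's flat to pass through $x$. It remains at distance at least $\varrho-\sqrt n\,\epsilon\ge\epsilon$ from the other points. ∎

**Lemma F.2.** *Let $2\le m\le n$, $0<\epsilon\le1$ and $x\in[\frac14,\frac34]^n$. Let $\Lambda$ be a flat of codimension $m-1$ through $x$. There are $m$ convex $1$-Lipschitz objectives for which $x$ has PSG $\Omega(\epsilon)$ and every $u\in\mathcal X$ with $\operatorname{dist}(u,\Lambda)\ge\epsilon$ is Pareto optimal.*

*Proof.* Take orthonormal normals $\nu_1,\dots,\nu_{m-1}$ to $\Lambda$, and a point $y\in\Lambda$ with $\|y-x\|=1/8$. Put $h_i(u)=\langle\nu_i,u-x\rangle$ and $b(u)=\epsilon\|u-y\|/\sqrt n$. The objectives

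$$f^i=h_i\quad(i<m),\qquad f^m=\frac1{3n}\Big(\max\{\|h\|_1,b\}-2\sum_ih_i\Big)$$

are convex and $1$-Lipschitz.

The function $\Psi(h)=(\|h\|_1-2\sum_ih_i)/(3n)$ strictly decreases in each coordinate, and $f^m\ge\Psi(h)$ everywhere. If $u\in\mathcal X$ and $\operatorname{dist}(u,\Lambda)\ge\epsilon$, then $\|h(u)\|_1\ge\epsilon\ge b(u)$, so equality holds at $u$. Any $u'$ with $F(u')\le F(u)$ then satisfies

$$h(u')\le h(u),\qquad\Psi(h(u'))\le f^m(u')\le\Psi(h(u)).$$

This forces $F(u')=F(u)$, so $u$ is Pareto optimal.

Finally, let $\sigma=b(x)/(6n)=\epsilon/(48n^{3/2})$ and $w=y-\sigma\sum_i\nu_i\in\mathcal X$. For $i<m$, we have $f^i(x)-f^i(w)=\sigma$. Also $f^m(x)=2\sigma$ and $f^m(w)=(m-1)\sigma/n\le\sigma$. Hence $x$ has PSG at least $\sigma$. ∎

*Proof of Theorem D.2.* Set $\epsilon=\epsilon_0\max\{T^{-1/s},(P/T)^{1/(s+1)}\}$ for a small constant $\epsilon_0\le1/12$. Take $U$ from Lemma F.1 with $c=m-1$.

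If $x_t\notin[\frac14,\frac34]^n$, let every objective be the distance to $[\frac13,\frac23]^n$. The learner pays at least $1/12$, and all of $U$ is Pareto optimal. Otherwise, apply Lemma F.2 to the flat through $x_t$ from Lemma F.1. The total regret is $\Omega(\epsilon T)=\Omega(\Phi_s(T,P))$.

It remains to bound $P_T$. Each flat is at distance less than $\epsilon$ from at most one candidate. Hence some $u\in U$ is this close to the flat in fewer than $T\epsilon^s$ rounds. In those rounds, move $u$ by at most $\epsilon$ to a point at distance $\epsilon$ from the flat. In all other rounds, use $u$ itself. This path is Pareto optimal in every round.

If the first term attains the maximum defining $\epsilon$, then $T\epsilon^s<1$ and the path is constant. Otherwise, its length is at most $2T\epsilon^{s+1}\le P$. ∎

## G Omitted Proof of Theorem C.2 (Ray Centerpoints Exist)

A *flag* is a triple $(x_i,y_i,v_i)\in[0,1]^3$. It represents the point $(x_i,y_i)$ and the line through it with slope $v_i$ and intercept $c_i=y_i-v_ix_i$. Write $e_{ij}=y_j-v_ix_j-c_i$. We need the following ordered form of the incidence bound of [4].

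**Proposition G.1.** *Let $s>3/2$ and $0<r\le1$. If $N$ flags satisfy $|e_{ij}|\ge r$ whenever $i<j$, then $N=O(r^{-s})$.*

### G.1 Two Lemmas

For dyadic $\rho\le1$, *point squares* and *line squares* are the half-open squares of the $\rho$-grid in the $(x,y)$-plane and the $(v,c)$-plane, respectively. Let $\alpha(\rho)$ be the largest fraction of flags in one point square, and define $\beta(\rho)$ likewise for line squares.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-4,4]$ and vanishes outside $(-5,5)$. Define

$$B(\rho)=\frac1{\rho N^2}\sum_{i\le j}\chi(e_{ij}/\rho).$$

**Lemma G.2.** *Any $N$ flags satisfy*

$$|B(\rho)-B(\rho/2)|\le C\log(2N)\,\rho^{-3/2}\sqrt{\alpha(\rho)\beta(\rho)}.$$

*Proof.* The function $\psi(t)=\chi(t)-2\chi(2t)$ is even and has integral zero. Hence $\psi=\phi''$ for a smooth compactly supported $\phi$. For an index set $I$, put

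$$G_I(x,y)=\sum_{i\in I}\psi\big((y-v_ix-c_i)/\rho\big).$$

With $\Xi(u)=\int\phi(t)\phi(t+u)\,dt$, the $(i,i')$ term of $\iint\chi(x)G_I^2\,dx\,dy$ equals

$$\rho\int\chi(x)\,\Xi^{(4)}\Big(\frac{(v_i-v_{i'})x+c_i-c_{i'}}{\rho}\Big)\,dx.$$

Let $l=\lfloor|v_i-v_{i'}|/\rho\rfloor$. This term is $O(\rho(1+l)^{-4})$, by four integrations by parts when $l\ge1$. It vanishes unless $|c_i-c_{i'}|=O((1+l)\rho)$, which leaves $O((1+l)N\beta)$ indices $i'$ for each $i$ and $l$. Therefore

$$\iint\chi(x)G_I^2\,dx\,dy=O(\rho|I|N\beta).$$

The same bound holds for $\rho^{|\gamma|}\partial^\gamma G_I$ with $|\gamma|\le2$, since this only differentiates $\phi$ and introduces coefficients bounded by $1$. Applying the Sobolev embedding $H^2\subset L^\infty$ on each point square gives $\sum_jG_I(x_j,y_j)^2=O(N^2|I|\alpha\beta/\rho)$. By Cauchy–Schwarz, for any index set $J$,

$$\Big|\sum_{i\in I,\,j\in J}\psi(e_{ij}/\rho)\Big|\le CN\sqrt{|I||J|\alpha\beta/\rho}.$$

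As in the Rademacher–Menshov argument, repeated bisection partitions $\{(i,j):i\le j\}$ into $O(\log2N)$ families of rectangles $I\times J$. Within one family, the sets $I$ are disjoint and so are the sets $J$. Thus $\sum\sqrt{|I||J|}\le N$ for each family. Summing and dividing by $\rho N^2$ proves the lemma. ∎

For the second lemma, a *site* is a point $z=(a,b)\in\mathbb Z_{\ge0}^2$ with $|z|=a+b\le M$. Each site with $|z|<M$ is assigned an integer step length $1\le\ell(z)\le M-|z|$. A walk starts at the origin and moves from $z$ to $z+(\ell(z),0)$ or $z+(0,\ell(z))$ with equal probability, until $|z|=M$.

**Lemma G.3.** *For every $K$ and $\eta>0$, there is an $M$ for which the following holds under every assignment of step lengths. Suppose that some sites of step length $1$ are marked, at most $K$ for each value of $b$. Then the expected number of marked sites visited is at most $\eta M$.*

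*Proof.* Take $M=D^I$ for large integers $D$ and $I$. The steps have total length $M$. Hence, for some $\tau\in\{D,D^2,\dots,D^I\}$, the steps with length in $(\tau/D,\tau]$ have expected total length at most $M/I$. Their expected number is at most $DM/(I\tau)$.

Divide the sites with $|z|<M$ into $M/\tau$ strips $i\tau\le|z|<(i+1)\tau$. Call a visit *late* if the walk has already taken a step longer than $\tau/D$ from within the same strip, and *early* otherwise. A step causing a late visit has length below $\tau$, and each strip receives at most $\tau$ visits. The expected number of late visits is therefore at most $DM/I$.

Fix a strip. Let $Z$ be the first position with $|z|\ge i\tau$. Let $Z'$ be the first position from then on that lies beyond the strip or has step length above $\tau/D$. For a site $z$ in the strip with $\ell(z)\le\tau/D$, let $h(z)$ be the probability of an early visit. Process these sites in order of increasing $|z|$, each time splitting the mass $h(z)$ equally between the two successors. This turns the law of $Z$ into the law of $Z'$.

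Put $w(a,b)=a-b$, and track $\mathbb E|w(\xi)-w(\xi')|$ for independent samples $\xi,\xi'$ from the current law. Splitting at $z$ raises this quantity by at least $h(z)^2$. Indeed, when both samples are at $z$, the conditional expectation rises from $0$ to $\ell(z)\ge1$. In all other cases it cannot decrease, by Jensen's inequality. The triangle inequality now gives

$$\sum_zh(z)^2\le2\,\mathbb E|w(Z')-w(Z)|\le3\tau/\sqrt D.$$

The last step holds because, between $Z$ and $Z'$, the process $w$ is a martingale whose absolute increments are at most $\tau/D$ and sum to at most $2\tau$.

There are at most $KM$ marked sites. Summing over strips and applying Cauchy–Schwarz bounds the expected number of marked visits by

$$M\sqrt{3K}\,D^{-1/4}+DM/I.$$

Choose $D$ large and then $I$ large. ∎

### G.2 Proof of Proposition G.1

*Proof.* Replacing $(x,y,v)$ by $(x/2,y/4,v/2)$, we may assume that the flags lie in $[0,1)^3$. Suppose there are configurations with $Nr^s\to\infty$. Their points are $r/2$-separated, so $N=O(r^{-2})$ and $r\to0$.

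Fix an integer $k$ with $\frac32+\frac9{2k}<s$. Take $M$ from Lemma G.3 with $K=k^2+k$ and $\eta=1/k$. Let $\delta$ be the largest power of $1/2$ with $5\delta^M\le r$. Then $N\ge\delta^{-sM+o(1)}$ as $\delta\to0$.

**Cells.** Write $[t]_a=\delta^a\lfloor t/\delta^a\rfloor$. For each site $(a,b)$, partition the flags into *$(a,b)$-cells* according to

$$(x_0,v_0,y_0)=\big([x]_a,\ [v]_b,\ [y-[v]_bx]_{a+b}\big).$$

Partition each cell into *subcells* according to $[v]_{b+k}$. A cell is normalized into $[0,1)^3$ by

$$\tilde x=\frac{x-x_0}{\delta^a},\qquad\tilde v=\frac{v-v_0}{\delta^b},\qquad\tilde y=\frac{y-v_0x-y_0}{\delta^{a+b}}.$$

This divides every $e_{ij}$ by $\delta^{a+b}$. Normalized flags have $|e_{ij}|<2$, so cells with $a+b=M$ are singletons.

Within a normalized cell, the occupied point squares of side $\delta^\ell$ are exactly its $(a+\ell,b)$-cells. A line square of side $\delta^\ell$ meets at most three $(a,b+\ell)$-cells, because on it $[v]_{b+\ell}$ is constant and $y-[v]_{b+\ell}x$ varies by less than $2\delta^{a+b+\ell}$.

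**Uniformization.** We have defined a fixed number $H$ of partitions. Put $Q=(1+\log_2N)^H$. By pigeonholing, keep at least $N/Q$ flags whose original class in partition $h$ has size in a common range $[s_h,2s_h)$, for each $h$. At most $N/s_h$ classes of partition $h$ remain occupied.

Repeatedly delete any class of any partition $h$ with fewer than $s_h/(2HQ)$ remaining flags. This removes at most $N/(2Q)$ flags. We have lost only a factor $\delta^{o(1)}$, and within each partition all occupied classes now have equal size up to $\delta^{o(1)}$.

Passing to a subsequence, there are $\delta^{-g(a,b)+o(1)}$ cells at site $(a,b)$, each containing $\delta^{-d(a,b)+o(1)}$ subcells. The description of the cells gives:

1. $g(0,0)=0$, and $g(z)\ge sM$ when $|z|=M$;
2. $g(a+1,b)$ and $g(a,b+1)$ are at most $g(a,b)+2$;
3. $0\le d(a+1,b)\le d(a,b)\le k$.

Call $(a,b)$ *good* if $a+b\le M-k$ and $d(a,b)-d(a+k,b)\le1$. Mark all other sites with $a+b<M$. For fixed $b$, property 3 shows that the nonnegative differences $d(a,b)-d(a+k,b)$ sum to at most $k^2$. Thus at most $K$ sites are marked for each $b$.

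**Coarse incidences.** Fix a good site $z=(a,b)$ and a normalized cell at $z$ containing $W$ flags. Compute $B,\alpha,\beta$ within this cell, using the inherited order, and put $\rho=\delta^k$. Every occupied point square has $p\,\delta^{o(1)}$ flags for a common $p$. The number $N_L$ of occupied line squares is at most $\rho^{-1}\delta^{-d(a,b)+o(1)}$.

Call a flag *central* if

- at least a quarter of the flags in its line square come no later than it;
- at least a quarter of the flags in its point square come no earlier than it;
- its line square contains at least $W/(4N_L)$ flags.

Each condition fails for at most $W/4$ flags, so at least $W/4$ flags are central. Flags sharing both squares lie in one subcell at $(a+k,b)$, which has $p\,\delta^{d(a+k,b)+o(1)}$ flags. Central flags therefore occupy at least $(W/p)\,\delta^{-d(a+k,b)+o(1)}$ distinct pairs of squares.

For each such pair, fix a central flag. Choose $i$ no later than it in the line square, and $j$ no earlier than it in the point square. There are at least $\delta^{o(1)}pW/N_L$ choices, and each satisfies $i\le j$ and $|e_{ij}|\le4\rho$. Distinct pairs of squares give distinct pairs $(i,j)$. Consequently,

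$$B(\delta^k)\ge\delta^{d(a,b)-d(a+k,b)+o(1)}\ge\delta^{1+o(1)}.\tag{1}$$

**Fine incidences.** Put $L=M-|z|$ and

$$\bar g_\ell=\tfrac12\big(g(a+\ell,b)+g(a,b+\ell)\big)-g(a,b).$$

By uniformity, $\sqrt{\alpha(\delta^\ell)\beta(\delta^\ell)}\le\delta^{\bar g_\ell+o(1)}$. At scale $\delta^L$, the hypothesis leaves only the terms $i=j$, so

$$B(\delta^L)=\frac1{W\delta^L}=\delta^{\bar g_L-L+o(1)}.$$

Apply Lemma G.2 at all dyadic scales between $\delta^L$ and $\delta^k$. A scale in $(\delta^{\ell+1},\delta^\ell]$ contributes at most $\delta^{\bar g_\ell-3(\ell+1)/2+o(1)}$, and hence

$$B(\delta^k)\le\max_{k\le\ell\le L}\delta^{\bar g_\ell-3(\ell+1)/2+o(1)}.$$

Comparing with (1), some integer $\ell\in[k,L]$ satisfies

$$\bar g_\ell\le\frac32\ell+\frac52\le\Big(\frac32+\frac5{2k}\Big)\ell.\tag{2}$$

**The walk.** Assign this step length to each good site, and step length $1$ to each marked site. Inequality (2) bounds the expected increase of $g$ at a good site. At a marked site, the increase is at most $2$. Property 1 and Lemma G.3 yield

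$$sM\le\Big(\frac32+\frac5{2k}\Big)M+\frac{2M}k,$$

which contradicts the choice of $k$. ∎

### G.3 Proof of Theorem C.2

*Proof.* Fix $s\in(\bar q,q)$ and $r\le1$. Suppose $p_1,\dots,p_N\in\mathcal X$ have admissible rays $\Gamma_i$ starting at $p_i$, with $\operatorname{dist}(p_j,\Gamma_i)\ge r$ for $i\ne j$. We claim that

$$N\le Cr^{-s}.\tag{3}$$

If $\bar q=n$, this holds because the points are $r$-separated. Otherwise, partition the last $n-2$ coordinates into $O(r^{2-n})$ cubes of diameter at most $r/2$, and partition the ray directions into eight octants. Project one resulting group onto the first two coordinates. After a symmetry of the square, its rays have directions $(1,v_i)$ with $v_i\in[0,1]$.

Order this group by first coordinate. For $i<j$, the point $(x_j,v_ix_j+c_i)$ lies on the projected ray $i$, so $|e_{ij}|\ge r/2$. Proposition G.1 with exponent $s-n+2>3/2$ proves (3).

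Now let $\theta>0$ be small. For dyadic $r\le1$, let $E_r$ be the set of support points having an admissible ray whose open $r$-neighborhood has mass below $\theta r^q$. Fix one such ray for each point.

If $E_r$ is nonempty, put $N=\lceil Cr^{-s}\rceil$ and draw $2N$ independent points from $\mu$ conditioned on $E_r$. Call an ordered pair $i\ne j$ a *collision* if $\operatorname{dist}(p_j,\Gamma_i)<r$. Deleting one index from each collision leaves at most $N$ indices by (3), so there are always at least $N$ collisions. Their expected number is at most $4N^2\theta r^q/\mu(E_r)$. Hence

$$\mu(E_r)\le4N\theta r^q=O(\theta r^{q-s}).$$

For small $\theta$, these bounds sum to less than $1$ over all dyadic $r\le1$. Some support point therefore belongs to no $E_r$. Every $r\le\sqrt n$ is at least, and within a factor $2\sqrt n$ of, some dyadic number that is at most $1$. This point thus satisfies the theorem with $\kappa=\theta(2\sqrt n)^{-q}$. ∎

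## References

[1] Anonymous. Multi-objective online learning, with supplementary materials. NeurIPS submission, 2022. Later version: J. Jiang, W. Zhang, S. Zhou, L. Gu, X. Zeng, and W. Zhu, *ICLR*, 2023. Our numbering refers to the 2022 version.

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

[3] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

[4] A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. arXiv:2409.07658, 2024.

[5] C. Guan and M. Xu. The role of coordinates in Pareto regret for adversarial multi-objective bandits. arXiv:2609.23092, 2026.

[6] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[7] Z. Hunter, C. Pohoata, J. Verstraete, and S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879, 2026.

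[8] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

[9] C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.

[10] R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 1946.

[11] A. Shafiei, V. Kungurtsev, and J. Marecek. Time-varying multi-objective optimization: Tradeoff regret bounds. arXiv:2211.09774, 2022.

[12] E. Turgay, D. Oner, and C. Tekin. Multi-objective contextual bandit problem with similarity information. *AISTATS*, 2018.

[13] M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. *ICML*, 2023.

[14] L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.

[15] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
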